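\documentclass[a4paper,11pt,oneside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\m}{\mathfrak m}
\newcommand{\n}{\mathfrak n}
\newcommand{\one}{\mathbf 1}
\newcommand{\bL}{\mathbf L}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}

\title{The learnable models of metric-valued regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
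We determine which families of distributions admit a strongly Bayes-consistent learner when the labels lie in a metric space and the loss is a power of the distance. The loss may be unbounded and the noise is arbitrary. This answers a question of Tsir Cohen and Kontorovich. Their candidate condition, finiteness of the Bayes risk, is known to be insufficient. We show that it becomes necessary and sufficient when imposed on suitably conditioned mixtures from the family. There is no middle ground: either one learner attains the Bayes risk on the whole family, or there is a prior under which every learner has infinite risk, almost surely, at every sample size. This holds for all dominated analytic families, and for all analytic families if medial limits exist; the latter statement is not provable in ZFC alone. For dominated families, the classical moment condition turns out to be necessary as well as sufficient, up to a countable choice of centerings. The main tool is a minimax theorem modulo a $\sigma$-ideal.
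\end{abstract}

\section{Introduction}

The classical consistency theorems of nonparametric regression ask for a moment of the label. For real labels, \citet{stone} requires $\E|Y|^p<\infty$. For labels in a metric space $(\Y,\ell)$, \citet{tck} require \emph{boundedness in expectation} (BIE): $\E\,\ell(y_0,Y)<\infty$ for some $y_0\in\Y$. They note that this is not necessary, since $Y=X$ is easy to predict even when $X$ is Cauchy. They ask for a necessary and sufficient condition, and suggest finiteness of the Bayes risk.

We study this question in the following setting. The instance space $(\X,\rho)$ and the label space $(\Y,\ell)$ are complete separable metric spaces, and $p\ge1$ is fixed. Under a distribution $P$ on $\X\times\Y$, a predictor $f:\X\to\Y$ has risk
\[
R_P(f):=\E_{(X,Y)\sim P}\,\ell(f(X),Y)^p,
\]
and the Bayes risk is $R^*_P:=\inf_fR_P(f)$. The case $p=1$ is metric-valued regression, and $p=2$ includes least squares and Fr\'echet regression.

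Any single $P$ is learned by a procedure that knows it in advance, so the question has content only for families. A \emph{model} is a set $\cP$ of distributions, each with finite Bayes risk. It is \emph{learnable} if there is one learner whose risk, on an iid sample from any $P\in\cP$, converges to $R_P^*$ almost surely. Which models are learnable?

\paragraph{Our contribution.}
We characterize the learnable models by a condition that involves only Bayes risks of mixtures (Theorem~\ref{thm:main}). The result is a dichotomy. If some procedure achieves a merely \emph{finite} risk, with merely \emph{positive} probability, under each member of the model, then the model is learnable. Otherwise a single prior defeats all learners at once.

For models that have densities with respect to a common measure, we obtain a converse to the classical theorems (Theorem~\ref{thm:dom}). Such a model is learnable if and only if each of its members satisfies the moment condition about one of countably many fixed predictors.

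Without a common dominating measure, one implication uses a medial limit, and the resulting learner is not constructive. We show that neither feature can simply be removed (Proposition~\ref{prop:sharp}).

\paragraph{Related work.}
Universal consistency on metric instance spaces was established by \citet{hksw} for classification and by \citet{gw} for integrable real labels. \citet{tck} treated metric labels under BIE. \citet{bj} went beyond iid data, under an empirical form of the same condition.

The closest result is that of \citet{tchk}. They show that $R^*_P<\infty$ does not suffice, and they settle the realizable case for hypothesis classes with a compact, continuous parametrization. Such a class is learnable exactly when it has no infinite Littlestone tree with diverging label gaps. They leave noisy labels open. A random branch of their tree is a hard prior in our sense. Our theorem says that hard priors are the only obstruction, whatever is assumed about the noise or the marginal. Theorem~\ref{thm:dom} has an analogue in source coding, where weakly universal codes exist exactly when one fixed code has finite expected length under all the sources \citep{kieffer}.

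Duality between procedures and priors at a fixed sample size is classical for dominated models \citep{kraft}. Without domination, it can be restored by finitely additive measures \citep{lrr}, or by combining Mokobodzki's medial limits \citep{meyer} with Choquet's capacitability theorem, as in \citet{bck}. We borrow that combination. Those results concern guarantees that are uniform over the model, whereas consistency is a pointwise requirement. Our aggregation step adapts the smallest majority ball of \citet{ny} and \citet{hs}. The proof of Proposition~\ref{prop:sharp} adapts the argument of \citet{larson} against medial limits. Set-theoretic independence in learning was first exhibited by \citet{bd}.

\section{Main results and overview of techniques}
\label{sec:main}

An \emph{$n$-rule} $g$ maps a sample $S$ of size $n\ge0$ to a predictor $g_S$. A learner consists of an $n$-rule for each $n$. A prior $\Pi$ on $\cP$ defines the following experiment: draw $P\sim\Pi$, and then draw a sample $S_n$ and a test pair $(X,Y)$ iid from $P$.

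We call $\Pi$ \emph{tame} if there are an $n\ge0$ and an event $E$ of positive probability, determined by $(P,S_n)$, such that
\[
\text{the law of }\big((S_n,X),\,Y\big)\text{ given }E\text{ has finite Bayes risk.}
\]
Here $(S_n,X)$ plays the role of the instance. For $n=0$, the requirement is that $R^*_Q<\infty$ for the mixture $Q=\E_\Pi[P\mid P\in E]$. We call $\Pi$ \emph{hard} if $R_P(g_{S_n})=\infty$ almost surely, for every $n$ and every $n$-rule $g$.

A model is \emph{analytic} if it has a Borel parametrization by a Polish space. It is \emph{dominated} if all of its members are absolutely continuous with respect to one $\sigma$-finite measure. Medial limits are defined in Section~\ref{sec:def}; they exist under the continuum hypothesis or Martin's axiom.

\begin{theorem}
\label{thm:main}
Let $\cP$ be an analytic model. Assume that $\cP$ is dominated or that a medial limit exists. Then the following are equivalent.
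\begin{itemize}
\item[(a)] $\cP$ is learnable.
\item[(b)] There are countably many rules such that, under each $P\in\cP$, one of them has finite risk with positive probability.
\item[(c)] Every prior on $\cP$ is tame.
\end{itemize}
If these conditions fail, then $\cP$ carries a hard prior. The implications (a)$\Leftrightarrow$(b)$\Rightarrow$(c) hold for every model, without any of the assumptions.
\end{theorem}

Some consequences are immediate. A countable union of learnable models is learnable. A model with a learner that is consistent in probability also has a strongly consistent one. Under the assumptions of the theorem, a model is learnable as soon as its weakly compact submodels are, because a hard prior stays hard when conditioned on a compact set. The realizable and agnostic models of a Borel-parametrized class, $\{P:\exists\theta\ R_P(h_\theta)=0\}$ and $\{P:\exists\theta\ R_P(h_\theta)<\infty\}$, are both analytic.

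In the dominated case, the sample can be removed from (b), and finite mixtures suffice in (c).

\begin{theorem}
\label{thm:dom}
A dominated model $\cP$ is learnable if and only if
\begin{itemize}
\item[(d)] there are predictors $g_1,g_2,\ldots$ such that each $P\in\cP$ has $\E_P\,\ell(g_j(X),Y)^p<\infty$ for some $j$.
\end{itemize}
If $\cP$ is also analytic, this is equivalent to the following condition, in the total variation topology:
\begin{itemize}
\item[(e)] every nonempty compact $K\subseteq\cP$ has a nonempty relatively open subset $U$ with $\sup_{Q\in\conv U}R^*_Q<\infty$.
\end{itemize}
\end{theorem}

BIE is the case of (d) with $p=1$ and one constant predictor. Thus, among dominated models, the only way to go beyond BIE is to allow countably many non-constant centerings.

As an illustration, let $\Y=\R$, fix the law $\mu$ of $X$, and let $Y=h(X)+\xi$. Here $h$ ranges over an arbitrary class $\mathcal H$ of Borel functions, and $\xi$ is independent of $X$ with $\E|\xi|^p<\infty$. A predictor $g$ has finite risk exactly when $g-h\in L_p(\mu)$. If $\xi$ has a density, then the model is dominated, and so
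\begin{center}
\emph{it is learnable if and only if $\mathcal H$ meets only countably many cosets of $L_p(\mu)$.}
\end{center}

In particular, let $X$ be Cauchy and $Y=\theta X+\xi$ with $\theta\in\R$ unknown. Distinct slopes lie in distinct cosets, so this model is not learnable if $\xi$ has a density, however small the noise is. If instead $\xi$ has an atom, then the slope of the line through two sample points equals $\theta$ with positive probability. So (b) holds and the model is learnable, although (d) fails. Hence domination is needed in Theorem~\ref{thm:dom}.

Analyticity is needed in Theorem~\ref{thm:main}. To see this, take Gaussian noise and restrict $\theta$ to an uncountable set all of whose Borel subsets are countable. Every prior then has an atom and is tame, while (d) fails. Finally, the set-theoretic assumption cannot be dropped.

\begin{proposition}
\label{prop:sharp}
There is a Borel model of discrete distributions, with real labels and zero Bayes risk, that satisfies (c) but has no consistent Borel learner. It is consistent with ZFC that it has no consistent learner at all.
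\end{proposition}

The heart of the paper is (c)$\Rightarrow$(b). Tameness provides, for each prior, a rule that works on a set of positive measure. From these we must extract countably many rules that work \emph{everywhere}. No general principle permits this. For example, every prior admits an almost surely consistent test of whether the bias of a coin is rational \citep{doob}, but by Baire's theorem no test is consistent at every bias \citep[see also][]{cover}. Nor does an ordinary minimax theorem suffice, since the worst-case risk over a learnable model can be infinite at every sample size.

We proceed in three steps. First, the sets satisfying (b) form a $\sigma$-ideal, and we run the capacitability argument \emph{modulo this ideal}, for all sample sizes together (Section~\ref{sec:minimax}). Between the usual compactness steps, we choose a truncation level of the loss for one more sample size. Second, that argument produces finitely additive mixtures of rules, from which one cannot sample. A medoid-like construction turns such a mixture into a single rule (Section~\ref{sec:agg}). Third, an explicit algorithm upgrades finite risk to Bayes-consistency (Section~\ref{sec:alg}). The same algorithm raises the failure probability in the lower bound from $1/4$ to $1$.

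\paragraph{Open problem.}
Our proof of (a)$\Leftrightarrow$(b) is valid when all rules are required to be Borel. By Proposition~\ref{prop:sharp}, condition (c) is then too weak. Find an obstruction that characterizes the undominated models with no consistent Borel learner.

\section{Definitions and notation}
\label{sec:def}

Put $\N=\{1,2,\ldots\}$, $[n]=\{1,\ldots,n\}$ and $\Z=\X\times\Y$. Let $\Delta$ be the Polish space of Borel probability measures on $\Z$, with the weak topology. We write $P_\X$ for the $\X$-marginal of $P$. A dominating measure is denoted by $\lambda$ and is taken to be a probability.

As in \citet{bhmvy}, \emph{measurable} means universally measurable. This property is preserved by composition and by integration against Borel kernels, and so is Borel measurability \citep[Chapter 7]{bs}. Formally, an $n$-rule is a measurable map $g:\Z^n\times\X\to\Y$, and $g_S=g(S,\cdot)$. A $0$-rule is a predictor. By ignoring examples, an $n$-rule is also a $j$-rule for every $j\ge n$.

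For an $n$-rule $g$, define the measurable set
\[
A(g):=\big\{P\in\Delta:\ P^n\{S:R_P(g_S)<\infty\}>0\big\}.
\]
A subset of $\Delta$ is \emph{anchored} if it is covered by countably many sets $A(g)$. Thus (b) says that $\cP$ is anchored. The \emph{truncated risk} at level $L\in\N$ is
\[
R_P^L(f):=\E_P\min\{\ell(f(X),Y),L\}^p .
\]

Fix an enumerated countable dense set $D\subseteq\Y$. For each $n$, fix a countable algebra that generates the Borel sets of $\Z^n\times\X$. Let $\cG_n$ be the countable set of $n$-rules that take finitely many values, all in $D$, and whose level sets lie in this algebra. For every Borel probability $\nu$ on $\Z^n\times\X$,
\begin{equation}
\label{eq:dense}
\text{every $n$-rule is a $\nu$-almost everywhere limit of members of }\cG_n .
\end{equation}
Indeed, approximate the rule in probability by a map with finitely many values in $D$, approximate the level sets of that map within the algebra, and pass to a subsequence.

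A \emph{prior on $\cP$} is a Borel probability on $\Delta$ concentrated on a Borel subset of $\cP$. We write $\Prob_\Pi$ and $\E_\Pi$ for the experiment of Section~\ref{sec:main}.

\begin{lemma}
\label{lem:tame}
A prior $\Pi$ is tame if and only if $\Pi(A(g))>0$ for some rule $g$, that is, if and only if it is not hard.
\end{lemma}
\begin{proof}
A predictor for the instance space $\Z^n\times\X$ is an $n$-rule $g$, and its risk given $E$ is $\E_\Pi[R_P(g_{S_n})\mid E]$. If this is finite, then $\Pi(A(g))>0$. Conversely, if $\Pi(A(g))>0$, take $E=\{R_P(g_{S_n})\le m\}$ with $m$ large.
\end{proof}

A \emph{mean} on a countable set $I$ is a positive linear functional $\m$ on $\ell_\infty(I)$ with $\m(1)=1$. We write $\m_i\,a_i$ for its value at $(a_i)_{i\in I}$, and $\m(J)$ for $\m(\one_J)$. A mean is \emph{diffuse} if it vanishes on finite sets. It is \emph{medial} if, for every uniformly bounded family $(\phi_i)$ of measurable functions on a Polish space, the function $\omega\mapsto\m_i\,\phi_i(\omega)$ is measurable and
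\[
\int\m_i\,\phi_i\,d\nu=\m_i\int\phi_i\,d\nu\qquad\text{for all Borel probabilities }\nu .
\]
A \emph{medial limit} is a diffuse medial mean on $\N$. One exists under the continuum hypothesis \citep{meyer}, and more generally under Martin's axiom \citep{normann}.

Let $\m$ be any mean, let the $\phi_i$ be measurable with values in $[0,1]$, and fix $\nu$. Since $L_\infty(\nu)$ is the dual of $L_1(\nu)$, there is a measurable $w$ with values in $[0,1]$ such that
\begin{equation}
\label{eq:avg}
\int w\,d\nu'=\m_i\int\phi_i\,d\nu'\qquad\text{for all finite measures }\nu'\ll\nu .
\end{equation}
We call $w$ an \emph{$\m$-average of $(\phi_i)$ under $\nu$}. Up to $\nu$-null sets, it is unique, additive and monotone in $(\phi_i)$. If $\m$ is medial, then $\m_i\,\phi_i$ is an $\m$-average under every $\nu$ simultaneously.

\section{Minimax modulo a $\sigma$-ideal}
\label{sec:minimax}

A $\sigma$-ideal is a family of sets that contains $\emptyset$ and is closed under subsets and countable unions. Let $I$ be a countable set, partitioned into nonempty parts $I_1,I_2,\ldots$. The next theorem holds under either of two conventions:
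\begin{itemize}
\item every mean on $I$ is called \emph{admissible}; or
\item a medial limit exists, and the \emph{admissible} means are the medial ones.
\end{itemize}
One should think of $I_j$ as the statistician's strategies in the $j$th of a sequence of games. The number $u_{i,L}(P)$ is nature's payoff when she plays $P$ against $i$ and the loss is truncated at $L$.

\begin{theorem}[proof deferred to Appendix~\ref{ap:minimax}]
\label{thm:minimax}
Let $\cP\subseteq\Delta$ be analytic, and let $\cI$ be a $\sigma$-ideal of subsets of $\cP$ with $\cP\notin\cI$. For $i\in I$ and $L\in\N$, let $u_{i,L}:\Delta\to[-1,1]$ be Borel and nondecreasing in $L$. Suppose that for every $j$ and every admissible $\m$ with $\m(I_j)=1$,
\[
N(\m):=\{P\in\cP:\ \m_i\,u_{i,L}(P)\le0\text{ for all }L\}\in\cI .
\]
Then there are a prior $\Pi$ on $\cP$ and integers $L_1,L_2,\ldots$ such that
\[
\int u_{i,L_j}\,d\Pi\ge0\qquad\text{for all }j\text{ and all }i\in I_j .
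\]
\end{theorem}

No definability is required of $\cI$, and one countably additive prior serves in all the games.

\section{Metric aggregation}
\label{sec:agg}

Suppose that most rules in a mixture have bounded risk under $P$. The majority in question may depend on $P$, on the sample and on the truncation level, and the other rules may have infinite risk. Nevertheless, one rule inherits finite risk from the mixture. At each input, it predicts the center of a smallest ball that holds more than half of the predictions.

\begin{lemma}[proof in Section~\ref{ap:agg}]
\label{lem:agg}
Let $(g^i)_{i\in J}$ be a family of $n$-rules, and assume one of the following.
\begin{itemize}
\item[(i)] $J$ is countable and $\m$ is a medial mean on $J$.
\item[(ii)] $J$ is countable, $\m$ is any mean on $J$, and only distributions $P\ll\lambda$ are considered, for a fixed $\lambda$.
\item[(iii)] $J$ is Polish, $\m$ is integration against a Borel probability on $J$, and $g^i(S,x)$ is jointly measurable in $(i,S,x)$.
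\end{itemize}
Then there is an $n$-rule $g$ such that $P\in A(g)$ whenever, for some $m<\infty$,
\begin{equation}
\label{eq:most}
\m_i\,P^n\{S:R^L_P(g^i_S)>m\}\le\tfrac14\qquad\text{for all }L\in\N .
\end{equation}
\end{lemma}

\section{Algorithm and analysis}
\label{sec:alg}

We now turn a countable list of rules into a consistent learner. List the rules as $g_1,g_2,\ldots$, each one repeated infinitely often, and let $g_t$ be a $k_t$-rule. Enumerate $\cG_0=\{h_1,h_2,\ldots\}$. For predictors $h,a$ and $M\in\N$, define
\[
h^{a,M}(x):=\begin{cases}h(x)&\text{if }\ell(h(x),a(x))\le M,\\ a(x)&\text{otherwise.}\end{cases}
\]
The algorithm first looks for a predictor $a$ of finite risk, the \emph{anchor}. It then learns a bounded correction to $a$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1.} \emph{Input:} $2n$ or $2n+1$ examples. Denote the even-numbered ones by $(X'_i,Y'_i)_{i\in[n]}$. Ties go to the lexicographically first index.
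\begin{enumerate}
\item Cut the odd-numbered examples into consecutive blocks $B_1,B_2,\ldots$ of lengths $k_1,k_2,\ldots$. Call $t$ \emph{available} if $t\le n$ and $k_1+\cdots+k_t\le n$, and then put $a_t:=g_t(B_t,\cdot)$. If no $t$ is available, return a constant.
\item Let $a:=a_t$ for the available $t$ that minimizes
\[
\sigma_n(t):=t+\Big\lceil\max_{m\le n}\frac1m\sum_{i\le m}\ell(a_t(X'_i),Y'_i)^p\Big\rceil .
\]
\item Put $T:=\lfloor n^{1/(4p)}\rfloor$. Among the candidates $c=h_s^{a,M}$ with $s,M\in[T]$, return the minimizer of
\[
\widehat R_n(c):=\frac1n\sum_{i\le n}\ell(c(X'_i),Y'_i)^p\,\one\big[\ell(a(X'_i),Y'_i)\le T\big].
\]
\end{enumerate}
\end{minipage}}
\end{center}

The output is defined by countably many measurable case distinctions. It is therefore measurable, and it is Borel if the $g_t$ are.

\begin{theorem}
\label{thm:alg}
For every $P\in\bigcup_tA(g_t)$, the risk of Algorithm~1 converges to $R^*_P$ almost surely.
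\end{theorem}

\begin{proof}
Some rule has finite risk with positive probability, and it is run on infinitely many independent blocks. So almost surely some $a_t$ has finite risk. Condition on the odd-numbered examples, and assume that this has happened.

By the strong law of large numbers, almost surely each $\sigma_n(t)$ increases to a limit $\sigma_\infty(t)$, which is finite exactly when $R_P(a_t)<\infty$. Let $t^*$ be the first minimizer of $\sigma_\infty$. Since $\sigma_n(t)\ge t$, only the finitely many $t\le\sigma_\infty(t^*)$ can be selected once $t^*$ is available. Their scores are integers, so each is eventually constant or eventually larger than $\sigma_\infty(t^*)$. Hence step 2 eventually always selects $t^*$. There are only countably many possible values of $t^*$, so it suffices to analyze step 3 for a fixed predictor $a$ of finite risk.

Put $W=\ell(a(X),Y)$, so that $\E W^p<\infty$. Every candidate satisfies $\ell(c(X),Y)\le W+T$. Therefore, uniformly over the candidates,
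\[
0\le R_P(c)-\E\widehat R_n(c)\le2^p\,\E\big[W^p\one[W>T]\big]\longrightarrow0 .
\]
The summands of $\widehat R_n(c)$ lie in $[0,2^pn^{1/4}]$, and there are at most $n$ candidates. By Hoeffding's inequality,
\[
\Prob\Big[\max_c\big|\widehat R_n(c)-\E\widehat R_n(c)\big|>\eps\Big]\le2n\exp\big(-2\eps^2\sqrt n/4^p\big),
\]
which is summable. Thus $\max_c|\widehat R_n(c)-R_P(c)|\to0$ almost surely, and the risk of the output converges to $\inf_{s,M}R_P(h_s^{a,M})$.

It remains to see that this infimum is $R^*_P$. Let $f$ have finite risk. The loss of $f^{a,M}$ is at most $\ell(f(X),Y)^p+W^p$, so $R_P(f^{a,M})\to R_P(f)$ as $M\to\infty$ by dominated convergence. Fix $M$, and use \eqref{eq:dense} to choose $h_{s_k}\to f^{a,M}$ almost everywhere under $P_\X$. Then also $h_{s_k}^{a,M+1}\to f^{a,M}$ almost everywhere, with losses at most $(W+M+1)^p$. Hence $R_P(h_{s_k}^{a,M+1})\to R_P(f^{a,M})$.
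\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

If a learner $(f_n)$ is consistent at $P$, then $P\in A(f_n)$ for some $n$, because $R^*_P<\infty$. This gives (a)$\Rightarrow$(b), and Theorem~\ref{thm:alg} gives the converse. If $\cP\subseteq\bigcup_tA(g_t)$, then every prior on $\cP$ charges some $A(g_t)$, so (b)$\Rightarrow$(c) by Lemma~\ref{lem:tame}. None of the assumptions has been used so far.

Now suppose that $\cP$ is not anchored. We construct a hard prior, which by Lemma~\ref{lem:tame} completes the proof.

\emph{Step 1: a prior that defeats the rules in $\cG_j$.} If $\cP$ is dominated, let all means be admissible. Otherwise, let the medial means be admissible. Let $\cI$ be the $\sigma$-ideal of anchored subsets of $\cP$. Put $I_j=\{j\}\times\cG_j$ and
\[
u_{(j,g),L}(P):=P^j\{S:R_P^L(g_S)>j\}-\tfrac14 .
\]
These functions are Borel and nondecreasing in $L$. If $\m$ is admissible and $\m(I_j)=1$, then every $P\in N(\m)$ satisfies \eqref{eq:most} for the family $\cG_j$, with $n=m=j$. By case (i) or (ii) of Lemma~\ref{lem:agg}, $N(\m)$ lies in a single set $A(g)$, and hence belongs to $\cI$. Theorem~\ref{thm:minimax} now yields a prior $\Pi$ on $\cP$ and levels $L_j$ such that
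\begin{equation}
\label{eq:simple}
\Prob_\Pi\big[R_P^{L_j}(g_{S_j})>j\big]\ge\tfrac14\qquad\text{for all }j\text{ and all }g\in\cG_j .
\end{equation}

\emph{Step 2: arbitrary rules.} Let $g$ be any $n$-rule, and regard it as a $j$-rule for some $j>n$. By \eqref{eq:dense}, there are $g^k\in\cG_j$ with $g^k(S_j,X)\to g(S_j,X)$ almost surely under $\Prob_\Pi$. By Fubini's theorem and bounded convergence, $R_P^{L_j}(g^k_{S_j})\to R_P^{L_j}(g_{S_j})$ almost surely. With probability at least $1/4$, the event in \eqref{eq:simple} occurs for $g^k$ for infinitely many $k$, and then $R_P(g_{S_n})\ge j$. Letting $j\to\infty$ gives
\begin{equation}
\label{eq:quarter}
\Prob_\Pi\big[R_P(g_{S_n})=\infty\big]\ge\tfrac14\qquad\text{for every $n$ and every $n$-rule }g .
\end{equation}

\emph{Step 3: from $1/4$ to $1$.} Among the countable unions of sets $A(g)$, choose one, $B$, of maximal $\Pi$-measure. The maximum is attained because this family is closed under countable unions. By Theorem~\ref{thm:alg}, there is a learner $(f_n)$ with $P^n\{S:R_P(f_{n,S})=\infty\}\to0$ for every $P\in B$. If $\Pi(B)=1$, then bounded convergence contradicts \eqref{eq:quarter}. So $\Pi(B)<1$. By maximality, $\Pi(A(g)\setminus B)=0$ for every rule $g$. Hence $\Pi(\,\cdot\mid\Delta\setminus B)$ is a hard prior on $\cP$. \qed

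\section{Extensions}

\subsection{Dominated models: proof of Theorem~\ref{thm:dom}}

Condition (d) is a special case of (b), so it implies learnability. Conversely, suppose that $\cP$ is learnable, and hence anchored. It suffices to show that for each $n$-rule $g$, countably many predictors serve all $P\in A(g)$ with $P\ll\lambda$.

Fix a countable algebra $\mathcal C$ generating the Borel sets of $\Z^n$. For each $C\in\mathcal C$ with $\lambda^n(C)>0$, apply Lemma~\ref{lem:agg}(iii) to the family of $0$-rules $(g_S)_{S\in\Z^n}$ and the probability $\lambda^n(\,\cdot\mid C)$. Call the resulting predictor $g^C$.

Let $P\in A(g)$ with $P\ll\lambda$. For some $m$, the set $G=\{S:R_P(g_S)\le m\}$ has $P^n(G)>0$, and therefore $\lambda^n(G)>0$. Choose $C\in\mathcal C$ with $\lambda^n(C\triangle G)\le\lambda^n(G)/5$. Then $\lambda^n(C)\ge\frac45\lambda^n(G)$, and so $\lambda^n(C\setminus G)\le\lambda^n(C)/4$. This implies \eqref{eq:most}, whence $R_P(g^C)<\infty$. Thus (d) holds.

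For the second claim, give $\{P:P\ll\lambda\}$ the total variation metric. It is then a closed subset of the separable space $L_1(\lambda)$, and it injects continuously into $\Delta$. The two topologies therefore have the same Borel sets on it \citep[Theorem 15.1]{kechris}.

Assume (d), and let $K\subseteq\cP$ be nonempty and compact. The sets $\{P:R_P(g_j)\le m\}$, for $j,m\in\N$, are convex and cover $K$. They are closed because $R_P=\sup_LR_P^L$. By Baire's theorem, one of them contains a nonempty relatively open $U\subseteq K$, and then $R^*_Q\le m$ on $\conv U$. This proves (e).

Assume (e), and let $\Pi$ be a prior on $\cP$. By inner regularity, some compact $K\subseteq\cP$ has $\Pi(K)>0$. Replacing $K$ by the support of $\Pi|_K$, we may assume that all of its nonempty relatively open subsets have positive measure. Take $U$ as in (e), with supremum $m$. The mixture $Q=\E_\Pi[P\mid P\in U]$ is a Bochner integral in $L_1(\lambda)$, so it is the limit of some $Q_i\in\conv U$. Choose predictors $f^i$ with $R_{Q_i}(f^i)\le m+1$. For each $L$ and all large $i$,
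\[
R_Q^L(f^i)\le m+1+L^p\|Q-Q_i\|_1\le m+2 .
\]
Lemma~\ref{lem:agg}(ii), with $n=0$ and any diffuse mean on $\N$, gives $R^*_Q<\infty$. So every prior on $\cP$ is tame, and $\cP$ is learnable by Theorem~\ref{thm:main}. \qed

\subsection{Undominated models: proof of Proposition~\ref{prop:sharp}}

Identify subsets of $\N$ with points of $2^\N$. Sets $A_1,\ldots,A_N$ are \emph{almost disjoint} if $A_r\cap A_s$ is finite whenever $r\ne s$; finite sets may be repeated. A \emph{semifilter} is a nonempty family of infinite sets that is closed under supersets and finite modifications. For $\mathcal F\subseteq2^\N$ and $\varphi:\N\to\N$, put $\varphi(\mathcal F)=\{B:\varphi^{-1}(B)\in\mathcal F\}$.

The \emph{semifilter trichotomy} is the following statement. For every semifilter $\mathcal F$ there is a finite-to-one $\varphi$ such that $\varphi(\mathcal F)$ is the cofinite filter, a free ultrafilter, or the family of all infinite sets. It follows from the cardinal inequality $\mathfrak u<\mathfrak g$ \citep{laflamme}, which is consistent with ZFC \citep{bl}.

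\begin{lemma}[proof in Section~\ref{ap:ad}]
\label{lem:ad}
Let $\mathcal T\subseteq2^\N$. Suppose that $\mathcal T$ is Borel, or that $\mathcal T$ is measurable and the semifilter trichotomy holds. Then for every $N$ there are almost disjoint $A_1,\ldots,A_N$ such that either $A_r\in\mathcal T$ for all $r$, or $\N\setminus A_r\notin\mathcal T$ for all $r$.
\end{lemma}

Let $\X=\N\times2^\N$, $\Y=\R$ and $N_k=2^{k^2}$. Given almost disjoint $A_1,\ldots,A_{N_k}$, draw $r$ uniformly from $[N_k]$. We call the law of $((k,A_r),0)$ a \emph{$k$-block of the first kind}, and the law of $((k,\N\setminus A_r),2^k)$ a \emph{$k$-block of the second kind}. The model consists of all $P=\sum_k2^{-k}Q_k$ in which each $Q_k$ is a $k$-block. The $k$-blocks form a $\sigma$-compact set, so the model is Borel. Under each $P$ the label is a function of $k$, so $R^*_P=0$.

\emph{Every prior is tame.} Under a fixed $k$-block, the prediction $(k,A)\mapsto2^k\one[i\in A]$ errs with probability at most $1/N_k$ for all large $i$. Given a prior, bounded convergence provides an index $i_k$ for which this error probability averages at most $2/N_k$. Under the mixture, the predictor $(k,A)\mapsto2^k\one[i_k\in A]$ has risk at most $\sum_k2^{-k}2^{kp}\cdot2/N_k<\infty$.

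\emph{No learner is consistent.} Let $(f_n)$ be a Borel learner or, under the trichotomy, any learner. Fix a sequence $n(k)$ that takes every value in $\N$ infinitely often. We choose $Q_1,Q_2,\ldots$ in turn. At stage $k$, put $n=n(k)$ and $P_{<k}=\sum_{j<k}2^{-j}Q_j$. The measure $P_{<k}^n$ has total mass $q_k=(1-2^{1-k})^n$. Apply Lemma~\ref{lem:ad}, with $N=N_k$, to
\[
\mathcal T=\big\{A:\ P_{<k}^n\{S:f_n(S,(k,A))\ge2^{k-1}\}\ge q_k/2\big\}.
\]
Let $Q_k$ be the resulting block of the first kind in the first case of the lemma, and of the second kind otherwise. Put
\[
e_k(S):=Q_k\{(x,y):|f_n(S,x)-y|\ge2^{k-1}\}.
\]
In both cases $\int e_k\,dP^n_{<k}\ge q_k/2$.

Let $P=\sum_k2^{-k}Q_k$. Fix $n$, and let $k\to\infty$ through the values with $n(k)=n$. Since $P^n\ge P^n_{<k}$ and $q_k\to1$, we have $\liminf_k\int e_k\,dP^n\ge1/2$. On the other hand, $R_P(f_{n,S})\ge\frac12\sum_{k:n(k)=n}e_k(S)$, so $e_k(S)\to0$ whenever the risk is finite. By bounded convergence, $P^n\{S:R_P(f_{n,S})=\infty\}\ge1/2$. This holds for every $n$, so the learner is not consistent at $P$, even in probability. \qed

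\appendix

\section{Auxiliary Proofs}

\subsection{Proof of Lemma~\ref{lem:agg}}
\label{ap:agg}

\emph{The rule.} For $y\in D$ and $t\in\N$, consider the functions $(S,x)\mapsto\one[\ell(g^i_S(x),y)\le t]$, for $i\in J$. There is a single measurable function $w_{y,t}$ that is their $\m$-average under $P^n\otimes P_\X$ for every $P$ under consideration. In case (i), take the pointwise mean. In case (ii), take an average under $\lambda^n\otimes\lambda_\X$. In case (iii), take the pointwise integral, which satisfies \eqref{eq:avg} by Fubini's theorem.

Call $(y,t)$ a \emph{majority ball} at $(S,x)$ if $w_{y,t}(S,x)>1/2$. Let $g(S,x)$ be the first center $y$ among the majority balls of least radius $t$. If there is no majority ball, let it be the first point of $D$. This rule is measurable and does not depend on $P$ or $m$.

\emph{A pointwise bound.} Fix $P$ and $m$ satisfying \eqref{eq:most}, and let $(S,(X,Y))$ have law $Q=P^{n+1}$. Let $\widehat Y$ be the first point of $D$ with $\ell(\widehat Y,Y)\le1$, and put
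\[
\tau:=\min\{t\in\N:w_{\widehat Y,t}(S,X)>1/2\},\qquad\min\emptyset=\infty .
\]
If $\ell(y,y')>t+t'$, then the two balls are disjoint, so $w_{y,t}+w_{y',t'}\le1$ almost surely. There are countably many such pairs. Hence, almost surely, any two majority balls at $(S,X)$ satisfy $\ell(y,y')\le t+t'$. When $\tau<\infty$, the ball $(\widehat Y,\tau)$ is a majority ball, and the ball chosen by $g$ has radius at most $\tau$. Therefore
\begin{equation}
\label{eq:tau}
\ell(g_S(X),Y)\le2\tau+1\qquad\text{almost surely.}
\end{equation}

\emph{Good samples.} Let $\psi_L$ be an $\m$-average, under $P^n$, of the functions $S\mapsto\one[R^L_P(g^i_S)>m]$. It is almost surely nondecreasing in $L$, and $\int\psi_L\,dP^n\le1/4$ by \eqref{eq:most}. By monotone convergence, $\sup_L\psi_L$ has expectation at most $1/4$. So the set
\[
G:=\{S:\ \sup\nolimits_L\psi_L(S)\le1/4\}
\]
has $P^n(G)>0$.

\emph{The moment of $\tau$.} Fix $L$. For $y\in D$, $t\in[L]$ and $i\in J$, define
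\begin{align*}
B_{y,t}&:=\{S\in G,\ \widehat Y=y,\ \min(\tau,L+1)=t+1\},\\
C^i_{y,t}&:=B_{y,t}\cap\{\ell(g^i_S(X),y)>t\}\cap\{R^L_P(g^i_S)\le m\}.
\end{align*}
The events $B_{y,t}$ are disjoint. On $B_{y,t}$ we have $w_{y,t}\le1/2$ and $\psi_L\le1/4$. Applying \eqref{eq:avg} to the marginals of $Q|_{B_{y,t}}$ gives
\begin{align*}
\m_i\,Q\big(B_{y,t}\cap\{\ell(g^i_S(X),y)\le t\}\big)&=\int_{B_{y,t}}w_{y,t}\,dQ\le\tfrac12Q(B_{y,t}),\\
\m_i\,Q\big(B_{y,t}\cap\{R^L_P(g^i_S)>m\}\big)&=\int_{B_{y,t}}\psi_L\,dQ\le\tfrac14Q(B_{y,t}).
\end{align*}
Consequently $\m_i\,Q(C^i_{y,t})\ge\frac14Q(B_{y,t})$.

On $C^i_{y,t}$ we have $\min\{\ell(g^i_S(X),Y),L\}\ge t-1$. So for every $i$ and every finite $F\subseteq D\times[L]$,
\[
\sum_{(y,t)\in F}(t-1)^p\,Q(C^i_{y,t})\le\E\Big[R^L_P(g^i_S)\,\one[R^L_P(g^i_S)\le m]\Big]\le m .
\]
Apply $\m$ to this finite sum, and then let $F$ increase to $D\times[L]$. We obtain
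\[
\E\big[\one_G(S)\,(\min(\tau,L+1)-2)_+^p\big]=\sum_{y,t}(t-1)^p\,Q(B_{y,t})\le4m .
\]
Letting $L\to\infty$ gives $\E[\one_G(S)(\tau-2)_+^p]\le4m$. By \eqref{eq:tau}, $R_P(g_S)<\infty$ for almost every $S\in G$. Hence $P\in A(g)$. \qed

\subsection{Proof of Lemma~\ref{lem:ad}}
\label{ap:ad}

For $\mathcal F\subseteq2^\N$, put $\mathcal F^*=\{A:\N\setminus A\notin\mathcal F\}$. Complementation maps $2^\N\setminus\mathcal F$ onto $\mathcal F^*$, and it preserves both Baire category and the fair coin measure. Call a family \emph{thin} if it does not contain $N$ almost disjoint sets. Suppose, for a contradiction, that $\mathcal T$ and $\mathcal T^*$ are both thin.

First let $\mathcal T$ be Borel. One of the two families is nonmeager. It therefore contains $[s]\cap\bigcap_mO_m$, where $[s]$ is the cylinder of a finite binary word and the $O_m$ are dense and open. Start with $N$ copies of $s$. For each $m$, and each $r\in[N]$ in turn, properly extend the $r$th word so that its cylinder lies in $O_m$, and pad the other words with zeros to the same length. The $N$ limiting sets lie in the family and are disjoint beyond the length of $s$. This contradicts thinness.

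Now let $\mathcal T$ be measurable, and assume the trichotomy. A thin family contains no finite set. Hence $\N$ belongs to both $\mathcal T$ and $\mathcal T^*$. For finite-to-one $\varphi$, the operation $\mathcal F\mapsto\varphi(\mathcal F)$ commutes with $*$. It also preserves thinness, measurability, membership of $\N$, and the property of being a free ultrafilter.

If $\mathcal F$ is nonempty and thin, then the semifilter it generates is thin too. No finite-to-one image of that semifilter can be the family of all infinite sets. By the trichotomy, some finite-to-one image of $\mathcal F$ is therefore contained in a free ultrafilter. Apply this first to $\mathcal T$, obtaining $\varphi$, and then to $\varphi(\mathcal T^*)$, obtaining $\varphi'$. For $\mathcal V=\varphi'(\varphi(\mathcal T))$, each of $\mathcal V$ and $\mathcal V^*$ is a measurable subset of a free ultrafilter.

Such a subset is null for the coin measure. Otherwise, by the zero-one law, its closure under finite modifications would have measure one, and so would contain a set together with its complement. But the measures of $\mathcal V$ and $\mathcal V^*$ sum to one. This is a contradiction. \qed

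\section{The Minimax Theorem}
\label{ap:minimax}

We prove Theorem~\ref{thm:minimax}. Fix a diffuse mean $\n$ on $\N$, taken to be a medial limit under the second convention. Under either convention, the following facts are immediate from the definitions.
\begin{itemize}
\item Finitely supported means are admissible.
\item If $\m^1,\m^2,\ldots$ are admissible, then so is their \emph{limit} $a\mapsto\n_r\,\m^r(a)$.
\item If $\m$ is admissible and $\m(J)>0$, then so is the conditional mean $a\mapsto\m(\one_Ja)/\m(J)$.
\end{itemize}

Let $j(i)$ be the index of the part containing $i$, and put $I_{\le k}=I_1\cup\cdots\cup I_k$. For $\bL=(L_1,\ldots,L_k)$ and a mean with $\m(I_{\le k})=1$, define
\[
U^{\bL}_\m(P):=\m_i\,u_{i,L_{j(i)}}(P),
\]
where terms with $j(i)>k$ are read as zero. For $A\subseteq\cP$, call $(A,\bL)$ \emph{large} if $A\notin\cI$ and
\[
\{P\in A:U^\bL_\m(P)>0\}\notin\cI\qquad\text{for every admissible $\m$ with }\m(I_{\le k})=1 .
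\]
For $k=0$ the second requirement is vacuous, so $(\cP,\emptyset)$ is large.

\begin{lemma}
\label{lem:shrink}
If $(A,\bL)$ is large and $A_r\uparrow A$, then $(A_r,\bL)$ is large for some $r$.
\end{lemma}
\begin{proof}
Since $A\notin\cI$, we may discard finitely many terms and assume that no $A_r$ is in $\cI$. Suppose that no $(A_r,\bL)$ is large. Then there are admissible $\m^r$ with $\m^r(I_{\le k})=1$, and sets $N_r\in\cI$, such that $U^\bL_{\m^r}\le0$ on $A_r\setminus N_r$. Let $\m$ be the limit of the $\m^r$. For $P\in A\setminus\bigcup_rN_r$, we have $U^\bL_{\m^r}(P)\le0$ for all large $r$. Since $\n$ is diffuse, $U^\bL_\m(P)\le0$. This contradicts the largeness of $(A,\bL)$.
\end{proof}

\begin{lemma}
\label{lem:extend}
If $(A,\bL)$ is large, then $(A,(\bL,L))$ is large for some $L\in\N$.
\end{lemma}
\begin{proof}
Suppose not. For each $r\in\N$ there are then an admissible $\m^r$ with $\m^r(I_{\le k+1})=1$, and a set $N_r\in\cI$, such that $U^{(\bL,r)}_{\m^r}\le0$ on $A\setminus N_r$. Put $A'=A\setminus\bigcup_rN_r$, and let $\m$ be the limit of the $\m^r$. By monotonicity in the truncation level, $U^{(\bL,L)}_{\m^r}\le0$ on $A'$ whenever $r\ge L$. Hence
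\begin{equation}
\label{eq:allL}
U^{(\bL,L)}_\m\le0\quad\text{on $A'$, for every }L .
\end{equation}

Let $t=\m(I_{k+1})$. If $t=0$, then \eqref{eq:allL} says that $U^\bL_\m\le0$ on $A'$, contradicting largeness. If $t=1$, it says that $A'\subseteq N(\m)$. Then $A\in\cI$, again a contradiction.

If $0<t<1$, write $\m=(1-t)\m'+t\m''$, where $\m'$ and $\m''$ are the conditional means on $I_{\le k}$ and $I_{k+1}$. Then \eqref{eq:allL} reads
\[
(1-t)\,U^\bL_{\m'}(P)+t\,\m''_i\,u_{i,L}(P)\le0\qquad\text{for all }P\in A',\ L\in\N .
\]
For $P\in A'\setminus N(\m'')$, the second term is positive for some $L$, and so $U^\bL_{\m'}(P)<0$. Since $N(\m'')\in\cI$, this contradicts the largeness of $(A,\bL)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Refine the topology of $\Delta$ to a Polish topology, with the same Borel sets, in which the countably many $u_{i,L}$ are continuous \citep[Section 13]{kechris}. The set $\cP$ is nonempty and is still analytic. It is therefore the image of a continuous map $\pi:\N^\N\to\Delta$.

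Apply Lemmas~\ref{lem:shrink} and~\ref{lem:extend} alternately, starting from $(\cP,\emptyset)$. This gives integers $b_1,L_1,b_2,L_2,\ldots$ such that
\[
\big(\pi(W_k),(L_1,\ldots,L_k)\big)\text{ is large for all }k,\qquad W_k:=\{w\in\N^\N:w_t\le b_t\text{ for }t\le k\}.
\]
Here Lemma~\ref{lem:shrink} is applied to the sets $\pi(W_k\cap\{w_{k+1}\le r\})$, which increase to $\pi(W_k)$. The set $K=\bigcap_kW_k=\prod_t[b_t]$ is compact.

Let $v$ be a finite convex combination of the functions $u_{i,L_{j(i)}}$. It corresponds to a finitely supported mean. So for all large $k$, largeness provides $w^k\in W_k$ with $v(\pi(w^k))>0$. Each coordinate $w^k_t$ is at most $b_t$ once $k\ge t$, so a subsequence of $(w^k)$ converges to a point of $K$. By continuity, $\max_Kv\circ\pi\ge0$.

The functions $v\circ\pi$ thus form a convex subset of $C(K)$ that misses the open convex cone of strictly negative functions. By the Hahn--Banach theorem, some nonzero continuous linear functional is nonpositive on that cone and nonnegative on every $v\circ\pi$. It is positive, so after normalization it is integration against a Borel probability $\nu$ on $K$. The image $\Pi$ of $\nu$ under $\pi$ is concentrated on the compact set $\pi(K)\subseteq\cP$, and $\int u_{i,L_{j(i)}}\,d\Pi\ge0$ for all $i\in I$.
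\end{proof}

\end{document}
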